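# The Worst-Case Redundancy of Generalized Independent Component Analysis Over Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized independent component analysis (ICA) permutes the words of a random vector with a known distribution so as to minimize the total correlation of its components. We determine how much total correlation survives the best permutation in the worst case. For all $n,q\ge2$, with $n$ components over $q$ letters, the answer lies between $nc_q-1$ and $nc_q$ bits, where
$$c_q=\log_2\left(1+(q-1)q^{-q/(q-1)}\right)<1 .$$
Every source can therefore be recoded with a loss of less than one bit per component, however large the alphabet. For fixed $q$ and sufficiently large $n$, every worst-case source is a point mass mixed with the uniform distribution. If each output may depend on only $r$ inputs, the same formula holds with the exponent of $q$ multiplied by $r/n$, up to $O(\log\log q^n)$ bits in total. For sequential transformations, such as predictive coding, we find the worst case exactly. Its cost per component grows as $\log\log q$.

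## I. Introduction

Independent component analysis looks for a representation of a random vector whose components are close to independent. Over a finite alphabet, Painsky, Rosset and Feder [1] studied this task without a mixing model: any invertible transformation is allowed, and the goal is to minimize the sum of the marginal entropies. The excess of this sum over the joint entropy is the *redundancy*. It is the rate lost when each component is compressed by its own encoder.

The algorithms of [1] search for the best transformation. Here we ask how good that transformation is guaranteed to be, which limits every possible improvement of those algorithms. We answer this question for the three classes of transformations considered in [1]. For $\gamma>0$, define
$$c_q(\gamma)=\log\left(1+(q-1)\,q^{-\gamma q/(q-1)}\right),\qquad c_q=c_q(1),\qquad \rho_q=\log\sum_{j=0}^{q-1}\frac{j^j}{(j+1)^{j+1}},$$
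with logarithms to base 2 and $0^0=1$. For all $n,q\ge2$, the worst-case redundancy is as follows.

| Allowed transformations | Worst-case redundancy |
|---|---|
| All permutations | between $nc_q-1$ and $nc_q$ |
| Each output depends on at most $r$ inputs | $n\,c_q(r/n)\pm(5\log\log q^n+5)$ |
| Sequential | exactly $(n-1)\rho_q$ |

In the binary case, the first two rates are $\log(5/4)$ and $\log(1+4^{-r/n})$ per component.

Section II reviews related results. Section III treats unrestricted transformations, and Section IV treats constrained ones. Section V gives applications to predictive coding, large alphabet coding and quantum states. The identification of the worst-case sources is proved in the Appendix.

## II. Previous Work

The search for minimum entropy codes goes back to Barlow, Kaushal and Mitchison [2]. In [1] it is addressed by branch and bound and by a piecewise linear relaxation of the entropy. That work also introduces the constraint of $r$ inputs per output, and proposes generalized ICA as an improvement on predictive coding. It gives no worst-case guarantee on the redundancy.

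The closest earlier result is due to the same authors [3, Theorem 1]; see also [4]. They show that the binary worst case is $\Theta(n)$. Their lower bound is about $0.3167n$, and their upper bound is the trivial bound $n$. Their example is a single heavy word over a uniform background. Our unrestricted lower bound uses this example, with its parameter optimized for each $q$. What is new is that no source is worse. In particular, we remove the factor $\log q$ from the trivial upper bound $n\log q$, and we obtain the exact constant.

The average case behaves very differently. For a binary source drawn uniformly from the simplex, the expected redundancy is bounded by a small constant [3]. Linear transformations are studied in [5]. Representations with exactly independent components, which require randomness or non-invertible maps, are studied in [6], [7].

Our methods draw on universal coding of monotone distributions. The constant $\rho_q$ is Ryabko's minimax redundancy for that class [8]. Writing a monotone distribution as a mixture of uniform ones is standard in this area [8], [9]. Our permutation separates the magnitude of a rank from its leading digit, in the spirit of Elias's codes for the integers [10]. We also use the tangent bounds on the entropy that underlie the relaxation in [1], and Han's averaging argument [11].

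A related question arises in physics. Jevtic, Jennings and Rudolph [12] reduce the minimization of quantum mutual information over global unitaries to a search over permutations of the spectrum. Tegmark [13] argues heuristically that the minimum over all tensor factorizations never exceeds about a quarter of a bit. We return to this claim in Section V-C.

## III. Worst-Case Redundancy of Generalized ICA

Vectors are underlined. The alphabet is $A=\{0,\dots,q-1\}$, the number of words is $N=q^n$, and $n,q\ge2$ unless stated otherwise. The *weight* $|\underline y|$ of a word is its number of nonzero letters. We write $h_b$ for the binary entropy function and $D$ for the Kullback–Leibler divergence. We also set
$$\kappa=\frac{q-1}{q},\qquad w=\frac{\log q}{\kappa}.$$

### A. Problem Formulation

The total correlation of a random vector $\underline Y\in A^n$ is $C(\underline Y)=\sum_iH(Y_i)-H(\underline Y)$. For a nonempty family $\mathcal G$ of permutations of $A^n$, the worst-case redundancy is
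$$R_{\mathcal G}=\max_{P_{\underline X}}\ \min_{g\in\mathcal G}\ C(g(\underline X)).$$
Thus $g$ is chosen with full knowledge of the distribution, and without any limit on computation. We write $R(n,q)$ when $\mathcal G$ contains all permutations.

### B. Two Entropy Bounds

Let $Q_t$ be the distribution of a letter that equals $0$ with probability $1-t$ and is otherwise uniform on $A$. Such a letter is nonzero with probability $\kappa t$. For $a>0$, put
$$\psi(a)=\log\left(1+(q-1)2^{-a}\right),\qquad t(a)=\frac{q}{2^a+q-1}.$$
Then $-\log Q_{t(a)}(y)=\psi(a)+a\mathbf 1\{y\ne0\}$. By Gibbs' inequality, every random letter $Y$ satisfies
$$H(Y)\le\psi(a)+a\,P(Y\neq0), \tag{1}$$
with equality when $Y\sim Q_{t(a)}$. Taking $a=\gamma w$ gives
$$c_q(\gamma)=\psi(\gamma w)=\max_{0\le t\le1}\big[H(Q_t)-\gamma t\log q\big], \tag{2}$$
and the maximum is attained at $t(\gamma w)$. We write $t_q=t(w)$. It follows from (2) that
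$$c_q(\gamma)\ge(1-\gamma)\log q,\qquad c_q(\gamma')\ge c_q(\gamma)-(\gamma'-\gamma)\log q\quad\text{for }\gamma'\ge\gamma. \tag{3}$$
Since $c_q=\log(1+\kappa q^{-1/(q-1)})$, we have $c_q<1$, and $c_q\to1$ as $q\to\infty$.

For the second bound, let $u_m$ be uniform on $\{0,\dots,m-1\}$, and define the distribution
$$\nu(j)=2^{-\rho_q}\frac{j^j}{(j+1)^{j+1}},\qquad j\in A.$$
The factor $(j/(j+1))^j$ decreases from $1$ to $1/e$. Hence $\nu$ is strictly decreasing, $\rho_q\le\log(1+\ln q)$, and $\rho_q=\log\ln q-\log e+o(1)$.

**Lemma 1 (Ryabko [8]).** *For $1\le m\le q$ we have $D(u_m\|\nu)=\rho_q$. Consequently, if the distribution of a letter $Y$ given each value of $V$ is nonincreasing, then $I(Y;V)\le\rho_q$.*

**Proof.** The product of $j^j/(j+1)^{j+1}$ over $j<m$ telescopes to $m^{-m}$, which gives the first claim. A nonincreasing distribution is a mixture of the $u_m$. By convexity of the divergence, $I(Y;V)\le \mathbb E\,D(P_{Y|V}\|\nu)\le\rho_q$. ∎

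### C. The Floating-Point Permutation

Write a word as $(y,\underline z)$, where $y$ is its first letter. Let $\mathcal D_k$ be the set of $\underline z\in A^{n-1}$ that vanish after their first $k$ positions. We list all words as follows.

1. List $(y,\underline 0)$ for $y=0,\dots,q-1$.
2. For $k=0,\dots,n-2$, and within each $k$ for $y=0,\dots,q-1$, list the words $(y,\underline z)$ with $\underline z\in\mathcal D_{k+1}\setminus\mathcal D_k$ in nondecreasing order of $|\underline z|$.

For $q=3$ and $n=2$, the list is $00,10,20,01,02,11,12,21,22$. The *floating-point permutation* maps the $m$-th most probable source word to the $m$-th word of the list, so it requires only one sort of the probabilities. The stage $k$ records the magnitude of the rank, and $y$ acts as its leading digit.

**Lemma 2.** *Let $n\ge1$, and suppose the distribution of $\underline Y=(Y_1,\underline Z)$ is nonincreasing along the list. Then the distribution of $Y_1$ is nonincreasing, and*
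$$w\,\mathbb E|\underline Z|-H(\underline Z\mid Y_1)\le\varepsilon_q,\qquad\text{where }\varepsilon_q=\min\{c_q,\,0.41\}. \tag{4}$$

**Proof.** The distribution is a mixture of uniform distributions on initial segments of the list. Monotonicity of $Y_1$ is preserved by mixtures. The left side of (4) is convex in the joint distribution, because conditional entropy is concave. We may therefore assume that $\underline Y$ is uniform on the first $m$ words.

Let the *fiber* $F_y$ be the set of $\underline z$ for which $(y,\underline z)$ is among these words. The sizes $|F_y|$ are nonincreasing in $y$, which proves the first claim. If $m\le q$, then $\underline Z=\underline0$ and (4) is trivial. Otherwise, the left side of (4) equals
$$\frac1m\sum_y f(F_y),\qquad f(F)=w\sum_{\underline z\in F}|\underline z|-|F|\log|F|.$$
The set $\mathcal D_k$ has size $q^k$ and mean weight $\kappa k$, so $f(\mathcal D_k)=0$ for every $k$.

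For some $k$, all fibers but one equal $\mathcal D_k$ or $\mathcal D_{k+1}$. The remaining fiber $F$ consists of $\mathcal D_k$ and the lightest fraction $v\in(0,1]$ of $\mathcal D_{k+1}\setminus\mathcal D_k$. Put $x=1+v(q-1)$. Then
$$|F|=xq^k,\qquad m\ge(q-1+x)q^k=q^{k+1}(1+\kappa v).$$
The set $\mathcal D_{k+1}\setminus\mathcal D_k$ has mean weight $\kappa k+1$. Hence the total weight of $F$ is at most $q^k(x\kappa k+x-1)$, and
$$f(F)\le q^k\big[w(x-1)-x\log x\big]=q^k\big[vq\log q-x\log x\big].$$
The function $\varphi(s)=(1+s)\log(1+s)-s\log s$ is concave and vanishes at $0$. Thus $\varphi(v(q-1))\ge v\varphi(q-1)$, which rearranges to
$$vq\log q-x\log x\le(q-1)\,v\log(1/v).$$
The left side of (4) is therefore at most
$$\frac{\kappa v\log(1/v)}{1+\kappa v}. \tag{5}$$

We bound (5) in two ways. First, it is at most
$$\kappa\,\frac{\log e}{e}<\kappa\log\frac32\le\log\left(1+\frac\kappa2\right)\le c_q,$$
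where the last step uses $q^{1/(q-1)}\le2$. Second, it is at most $v\log(1/v)/(1+v)$. Since $v\ln(1/v)-0.28v\le e^{-1.28}<0.28$, this is less than $0.28\log e<0.41$. ∎

### D. The Redundancy to Within One Bit

**Theorem 1.** *For all $n,q\ge2$,*
$$nc_q-1\ \le\ nc_q-h_b(t_q)\ \le\ R(n,q)\ \le\ (n-1)c_q+\varepsilon_q\ \le\ nc_q .$$
*The floating-point permutation meets the upper bound on every source.*

**Proof.** Let $\underline Y=(Y_1,\underline Z)$ be the output of the floating-point permutation. Apply (1) with $a=w$ to $Y_2,\dots,Y_n$. By Lemma 2,
$$C(\underline Y)=\sum_{i\ge2}H(Y_i)-H(\underline Z\mid Y_1)\le(n-1)c_q+w\,\mathbb E|\underline Z|-H(\underline Z\mid Y_1)\le(n-1)c_q+\varepsilon_q .$$

For the lower bound, let $S_t$ be the source that equals the zero word with probability $1-t$ and is otherwise uniform on $A^n$. After any permutation, each marginal is $Q_t$ up to a relabeling of the letters. All permutations therefore leave the same total correlation,
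$$C(S_t)=nH(Q_t)-H(S_t)\ge n\big[H(Q_t)-t\log q\big]-h_b(t).$$
Take $t=t_q$ and use (2). ∎

### E. The Worst-Case Sources

When there are many components, the remaining gap in Theorem 1 can be closed.

**Theorem 2.** *For each $q\ge2$ there is an $n_0(q)$ such that, for $n\ge n_0(q)$, every source attaining $R(n,q)$ equals some $S_t$ up to a permutation of the words. For such $n$,*
$$R(n,q)=\max_{0\le t\le 1}\big[nH(Q_t)-H(S_t)\big].$$
*For fixed $q$ and $n\to\infty$, $R(n,q)=nc_q-h_b(t_q)+o(1)$.*

The proof appears in the Appendix. In the binary case the theorem gives
$$R(n,2)=n\log\tfrac54-h_b\!\left(\tfrac25\right)+o(1).$$

## IV. Worst-Case Redundancy of Constrained Generalized ICA

A general permutation needs a table with $N$ entries. For this reason, [1, Section V] asks for more compact transformations, and suggests limiting the number of inputs on which each output depends. We now determine the cost of this restriction.

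### A. Families of Compact Transformations

Our lower bound uses only the number of available output functions. It applies equally to tables, circuits and any other short descriptions.

**Theorem 3.** *Let $\mathcal F$ be the set of functions $A^n\to A$ that occur as components of members of $\mathcal G$. If $q+\log|\mathcal F|\le N^\gamma$, then*
$$R_{\mathcal G}\ge n\,c_q(\gamma)-4\log\log N-4 .$$

**Proof.** We replace the uniform part of $S_t$ by a small random sample. Put
$$\ell=\log N\ge2,\qquad \tau=\ell^{-2},\qquad M=\lceil N^\gamma\ell^4/2\rceil\le N^\gamma\ell^4 .$$
Draw $M$ independent uniform words. Each $f\in\mathcal F$ is a component of a permutation, so it maps a uniform word to a uniform letter. Apply Hoeffding's inequality to every $f\in\mathcal F$ and every subset of $A$. The probability that some $f$ has an empirical distribution farther than $\tau$ from uniform, in total variation, is at most
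$$2^q|\mathcal F|\,e^{-2M\tau^2}\le(2/e)^{N^\gamma}<1.$$
Fix a sample for which this does not happen.

Let $t=t(\gamma w)$. Let $\underline X$ be the zero word with probability $1-t$, and otherwise a uniformly chosen member of the sample. Then
$$H(\underline X)\le1+t\log M\le1+\gamma tn\log q+4\log\ell .$$
For each $g\in\mathcal G$, every marginal of $g(\underline X)$ is within total variation $\tau$ of a relabeling of $Q_t$. By Fano's inequality applied to a maximal coupling, its entropy is at least $H(Q_t)-\tau\log q-h_b(\tau)$. Since $h_b(\tau)\le2\sqrt\tau$, these errors sum to at most $1/\ell+2/\log q<3$ over the $n$ components. The claim now follows from (2). ∎

### B. Functions of $r$ Components

Let $R_r(n,q)$ be the worst-case redundancy over permutations in which each output depends on at most $r$ inputs. The choice of inputs may depend on the source. To match Theorem 3, we need a conditional form of our upper bound.

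**Lemma 3.** *Let $s\ge1$ and $0<\gamma\le1$. Suppose that, given each value of $V$, the distribution of $\underline Y\in A^s$ is nonincreasing along the floating-point list. Then*
$$\sum_{i=1}^sH(Y_i)\le s\,c_q(\gamma)+\gamma\big[H(\underline Y\mid V)+\varepsilon_q+\rho_q\big].$$
*If $V$ is constant, the term $\rho_q$ may be omitted.*

**Proof.** By (3), $H(Y_1)\le c_q(\gamma)+\gamma H(Y_1)$. For the other components, use (1) with $a=\gamma w$, and apply Lemma 2 given each value of $V$:
$$\sum_{i\ge2}H(Y_i)\le(s-1)c_q(\gamma)+\gamma\big[H(\underline Z\mid Y_1,V)+\varepsilon_q\big].$$
Add the two bounds, and note that
$$H(Y_1)+H(\underline Z\mid Y_1,V)=H(\underline Y\mid V)+I(Y_1;V).$$
By Lemmas 1 and 2, $I(Y_1;V)\le\rho_q$. This term vanishes if $V$ is constant. ∎

**Theorem 4.** *For all $n,q\ge2$ and $1\le r\le n$,*
$$n\,c_q(r/n)-5\log\log N-5\ \le\ R_r(n,q)\ \le\ n\,c_q(r/n)+\rho_q+1 .$$
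*If $r$ divides $n$, then applying the floating-point permutation separately to $n/r$ consecutive blocks leaves redundancy at most $n\,c_q(r/n)+0.41$.*

**Proof.** There are at most $2^nq^{q^r}$ functions that depend on at most $r$ inputs, and
$$q+n+q^r\log q\le2q^r\log N.$$
Apply Theorem 3 with $N^\gamma=2q^r\log N$. By (3), $n\,c_q(\gamma)\ge n\,c_q(r/n)-\log\log N-1$, which gives the lower bound.

For the upper bound, put $\gamma=r/n$ and write $n=Br+s$ with $0\le s<r$. Suppose first that $s=0$. Recode each of the $B$ blocks and apply Lemma 3 with constant $V$. Each block has entropy at most $H(\underline X)$, and $\gamma B=1$. Therefore
$$\sum_iH(Y_i)\le n\,c_q(\gamma)+H(\underline X)+\varepsilon_q .$$

Now suppose that $s>0$. Take any $r$ components and order them uniformly at random. Let $d_j$ be the expected conditional entropy of the $j$-th of them given its predecessors. By symmetry, and since conditioning reduces entropy, $d_1\ge\dots\ge d_r$ [11]. Also $\sum_jd_j\le H(\underline X)$, so the last $s$ terms sum to at most $(s/r)H(\underline X)$. Hence there are disjoint sets $T,T'$ of sizes $s$ and $r-s$ with
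$$H(\underline X_T\mid\underline X_{T'})\le\frac sr\,H(\underline X).$$

Split the complement of $T$ into $B$ blocks of size $r$, and recode each as before. Recode $\underline X_T$ by the floating-point permutation of its conditional distribution given $\underline X_{T'}$. Use any permutation when the conditioning value has probability zero.

Every output depends on at most $r$ inputs. The transformation is invertible, because the $B$ full blocks can be decoded first, and they determine $\underline X_{T'}$. Applying Lemma 3 to all $B+1$ blocks gives
$$\sum_iH(Y_i)\le n\,c_q(\gamma)+\gamma\left[\left(B+\frac sr\right)H(\underline X)+(B+1)\varepsilon_q+\rho_q\right].$$
The result follows from $\gamma(B+s/r)=1$ and $\gamma(B+1)\le2$. ∎

Since $\rho_q\le\log\log N$, this proves the second row of the table in Section I. For example, if each output bit may read half of the input bits, the worst-case rate rises from $\log(5/4)\approx0.322$ to $\log(3/2)\approx0.585$.

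Theorems 3 and 4 also show that the constraint proposed in [1] makes optimal use of storage in the worst case. No family whose output functions have descriptions of $q^r\log q$ bits improves on $R_r(n,q)$ by more than $O(\log\log N)$ bits.

## V. Applications

### A. Predictive Coding

Call a transformation *sequential* if $Y_i$ is obtained from $X_i$ by a permutation of $A$ that may depend on $X_1,\dots,X_{i-1}$. Predictive coding [14], with prediction errors taken modulo $q$, is a special case. In [1, Section VI-B], batch processing is proposed as an improvement over such schemes. Let $R_{\rm seq}(n,q)$ be their worst-case redundancy.

**Theorem 5.** *For all $n,q\ge2$, $R_{\rm seq}(n,q)=(n-1)\rho_q$. Moreover, $\rho_2=c_2$, and $\rho_q>c_q$ for $q\ge3$.*

**Proof.** Let $Y_i$ be the rank of $X_i$, starting from $0$, when the letters are sorted by decreasing conditional probability given the past. By Lemma 1,
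$$C(\underline Y)=\sum_{i\ge2}I(Y_i;Y_1,\dots,Y_{i-1})\le(n-1)\rho_q.$$

For the converse, write $\nu=\sum_m\lambda_mu_m$ and draw $M$ with $P(M=m)=\lambda_m$. Put $X_1=M-1$. Given $M$, let $X_2,\dots,X_n$ be independent with distribution $u_M$. Then $H(\underline X)=H(M)+(n-1)\mathbb E\log M$.

Under any sequential transformation, $H(Y_1)=H(M)$. For $i\ge2$, the output $Y_i$ is uniform on $M$ letters given the past. Any $j$ letters therefore have total probability at most
$$\mathbb E\min\{j/M,1\}=\nu(0)+\dots+\nu(j-1).$$
So $\nu$ majorizes the distribution of $Y_i$, and $H(Y_i)\ge H(\nu)$. It follows that
$$C(\underline Y)\ge(n-1)\big[H(\nu)-\mathbb E\log M\big]=(n-1)\sum_m\lambda_mD(u_m\|\nu)=(n-1)\rho_q .$$

Finally, at $t=t_q$,
$$\rho_q=(1-t)D(u_1\|\nu)+tD(u_q\|\nu)=H(Q_t)-t\log q+D(Q_t\|\nu)=c_q+D(Q_t\|\nu).$$
For $q=2$, both $Q_t$ and $\nu$ equal $(4/5,1/5)$. For $q\ge3$ they differ, since $\nu$ is strictly decreasing. ∎

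For binary components, batch processing thus improves the worst case by less than one bit in total. For every larger alphabet the improvement is linear in $n$, and the ratio $\rho_q/c_q$ is unbounded.

| $q$ | 2 | 3 | 4 | 16 | 256 | $q\to\infty$ |
|---|---|---|---|---|---|---|
| Batch, $c_q$ | 0.322 | 0.470 | 0.558 | 0.831 | 0.982 | $1$ |
| Sequential, $\rho_q$ | 0.322 | 0.484 | 0.588 | 1.009 | 1.601 | $\infty$ |

### B. Coding of Large Alphabet Sources

In [1, Section VI-D], the $n=Bb$ components are split into $B\ge2$ blocks that are compressed separately. The resulting *block redundancy* is the sum of the block entropies minus the joint entropy. This is the total correlation of $B$ components over $q^b$ letters. By Theorem 1, a suitable permutation always brings it below $B$ bits, whatever the block length. This bound does not include the cost of describing the permutation.

Algorithm 2 of [1] builds a cheaper transformation in rounds. Each round shuffles the components and then permutes the words within each block.

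**Corollary 1.** *For every $J\ge1$ there is a source on which every sequence of at most $J$ rounds leaves block redundancy at least*
$$(n-b)\log q-\log J-6\log\log N-5 .$$

**Proof.** Put $\ell=\log N$. One round has at most $n!\,((q^b)!)^B\le2^{\ell^2q^b}$ possibilities, including the identity. The set $\mathcal F$ of possible block outputs therefore satisfies $q^b+\log|\mathcal F|\le2J\ell^2q^b$. Apply Theorem 3 to $B$ components over $q^b$ letters, with $N^\gamma=2J\ell^2q^b$. By (3),
$$B\,c_{q^b}(\gamma)\ge(1-\gamma)\log N=(n-b)\log q-\log J-2\log\ell-1 .$$
Subtracting $4\log\ell+4$ gives the claim. ∎

With no transformation at all, the block redundancy is at most $(n-b)\log q$, because the joint entropy is at least the entropy of the first block. So $J$ rounds improve the worst case by only $O(\log J+\log\log N)$ bits, however they are chosen.

### C. Correlations of Quantum States

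For a state $\sigma$ on $\mathbb C^d\otimes\mathbb C^q$, let $I_{\min}(\sigma)$ be the smallest quantum mutual information among its unitary conjugates.

**Corollary 2.** *For $d\ge q\ge2$, every state satisfies $I_{\min}(\sigma)\le c_q+0.41<1.41$. For $d=q$, some state satisfies $I_{\min}(\sigma)\ge2c_q-1$.*

**Proof.** The proof of Lemma 2 remains valid when the first component has $d\ge q$ letters, since additional fibers only increase $m$. Diagonalize $\sigma$ in a product basis, with its eigenvalues nonincreasing along the floating-point list. The upper bound then follows as in Theorem 1.

For the lower bound, mix a pure state with the maximally mixed state, giving the latter weight $t=t_q$. Every unitary conjugate has the same form. Each of its reduced states is a mixture of states with spectrum $Q_t$, and so has entropy at least $H(Q_t)$. The joint entropy is $H(S_t)\le1+2t\log q$, and (2) completes the proof. ∎

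When $q$ is prime, a space of dimension $q^2$ has only the $q\times q$ bipartition. The quarter-bit bound suggested in [13] therefore fails: the lower bound exceeds $0.39$ at $q=7$, and it tends to $1$. The qualitative claim of [13], that there is a bound independent of the dimension, is correct.

## VI. Conclusion

We determined the worst-case redundancy of generalized ICA to within one bit, for every alphabet and every number of components. It is below one bit per component, and a single sort achieves the bound. We also found the worst case under the constraint of $r$ inputs per output, to within $O(\log\log N)$ bits, and the exact worst case of sequential transformations.

These results concern the hardest sources. On a particular source, the search methods of [1] may do much better than a fixed list. The exact value of $R(n,q)$ for small $n$, and the growth of $n_0(q)$, are not determined here.

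## Appendix

Throughout the Appendix, $q$ is fixed. We use a second list of $A^n$, in nondecreasing order of weight, whose first $q$ words are $(y,\underline0)$ for $y=0,\dots,q-1$. Let $U_m$ be uniform on its first $m$ words, and let $\mu(m)$ be their mean weight. Note that $\mu(m)$ is at most the mean weight of any set of at least $m$ words.

**Lemma 4.** *For each $K>0$ there are $\alpha,\delta\in(0,1)$ such that, for all sufficiently large $n$,*
$$\mu(m)\le\kappa n-K\log(N/m)\qquad\text{for }N^{1-\alpha}<m\le N, \tag{6}$$
$$w\,\mu(m)\le(1-\delta)\log m\qquad\text{for }q<m\le N^{1-\alpha}. \tag{7}$$

**Proof.** Let $E_b$ consist of the $\lceil q^b/2\rceil$ lightest words of length $b$, and write their mean weight as $\kappa b-\Delta_b$. The weight of a uniform word is binomial. By the central limit theorem, $\Delta_b/\sqrt b$ tends to a positive constant, so $\Delta_b\to\infty$.

*Proof of (6).* Fix $b\ge2$ with $\Delta_b\ge2K$, and put $\alpha=1/(b\log q)$. For $N^{1-\alpha}<m\le N/2$, let $j=\lfloor\log(N/m)\rfloor$. Then $jb\le n$ and $j\ge\frac12\log(N/m)$. The set $E_b^j\times A^{n-jb}$ has at least $2^{-j}N\ge m$ words and mean weight $\kappa n-j\Delta_b$. This gives (6) in this range.

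For $N/2<m<N$, the last $N-m$ words have mean weight at least that of the complement of $E_n$, which is at least $\kappa n+\Delta_n$. The mean weight of all words is $\kappa n$, so
$$\kappa n-\mu(m)\ge\Delta_n(N/m-1)\ge\Delta_n\ln(N/m).$$
This gives (6) for large $n$. The case $m=N$ is trivial.

*Proof of (7).* Fix $b'$ with $w\Delta_{b'}>1$ and $\log|E_{b'}|\ge(1-\alpha/2)b'\log q$. Since $\log|E_{b'}|\ge b'\log q-1$,
$$\theta=\frac{w(\kappa b'-\Delta_{b'})}{\log|E_{b'}|}<1 .$$
For $m\le N^{1-\alpha}$, let $j=\lceil\log m/\log|E_{b'}|\rceil$. For large $n$,
$$jb'\le n\,\frac{1-\alpha}{1-\alpha/2}+b'\le n.$$
The set $E_{b'}^j$, padded with zeros, shows that $w\mu(m)\le\theta(\log m+b'\log q)$. This is at most $\frac{1+\theta}2\log m$ once $m$ exceeds a constant $m_1$.

For $q<m\le m_1$ and $n\ge m_1$, we have $\mu(m)=(m-1)/m$. The function $\xi(x)=x\log x/(x-1)$ is strictly increasing, and $w=\xi(q)$. Hence $w\mu(m)/\log m\le\xi(q)/\xi(q+1)<1$. Together these two bounds give (7) for a suitable $\delta$. ∎

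**Proof of Theorem 2.** Put $t_-=t(2w)$ and $t_+=t(w/2)$, so that $0<t_-<t_+<1$. Choose $K$ with
$$\tfrac12wt_-K>2w+\log(q/t_-)+2, \tag{8}$$
and take $\alpha,\delta$ from Lemma 4. Let $\Lambda=[(1-\delta/2)w,\ (1+\delta/2)w]$. Call $m$ *low* if $m\le N^{1-\alpha}$, and *high* otherwise.

Take a worst-case source, and arrange its probabilities in nonincreasing order along the list. The resulting distribution is a mixture $P=\sum_m\lambda_mU_m$, and $C(P)\ge R(n,q)$. Let $t$ be the total mixture weight of the high indices.

*Step 1: $t$ is close to $t_q$.* Let $a\in\Lambda$. By (7),
$$a\mu(m)-\log m\le-\tfrac\delta2\log m\qquad\text{for low }m>q. \tag{9}$$
For $m\le q$, the left side of (9) is at most $2w$. For high $m$, it is at most $(a-w)\kappa n$, by (6) and $aK\ge1$. Since $H(P)\ge\sum_m\lambda_m\log m$, Theorem 1 and (1) give
$$n\psi(w)-1\le C(P)\le n\big[\psi(a)+\kappa t(a-w)\big]+2w .$$
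We have $\psi'(w)=-\kappa t_q$. Taking $a=w\pm n^{-1/2}$ and expanding $\psi$ shows that $|t-t_q|=O(n^{-1/2})$.

For large $n$, we therefore have $t=t(a)$ for some $a\in\Lambda$. Fix this $a$, and note that $t\in[t_-,t_+]$.

*Step 2: reduction to mixtures of two uniform distributions.* For any distribution of $\underline Y=(Y_1,\underline Z)$, define
$$\begin{aligned}\Phi&=(n-1)\psi(a)+a\,\mathbb E|\underline Z|-H(\underline Z\mid Y_1)\\&=(n-1)\psi(a)+a\,\mathbb E|\underline Y|+\big[H(Y_1)-aP(Y_1\ne0)\big]-H(\underline Y).\end{aligned} \tag{10}$$
The first expression shows that $\Phi$ is convex. By (1), $C\le\Phi$, with equality at $S_t$.

For low $l$ and high $m$, put $P_{l,m}=(1-t)U_l+tU_m$. Then $P$ is a mixture of the $P_{l,m}$ with weights $\lambda_l\lambda_m/(t(1-t))$, and $P_{1,N}=S_t$. We show that $\Phi(P_{l,m})<\Phi(S_t)$ for every other pair $(l,m)$.

A direct calculation gives
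$$H(P_{l,m})=h_b(t)+(1-t)\log l+t\log m-\eta(l/m), \tag{11}$$
where
$$\eta(s)=(1-t+ts)\,h_b\!\left(\frac{ts}{1-t+ts}\right).$$
On $[0,1]$, the function $\eta$ is concave, strictly increasing and at most $1$, with $\eta(0)=0$.

*Step 3: the high index.* Let $m<N$ be high, and put $d=\log(N/m)\ge1-m/N$. The distributions $P_{l,N}$ and $P_{l,m}$ are within total variation $d$. Passing from the first to the second changes the terms in the second line of (10) as follows.

- The term $a\,\mathbb E|\underline Y|$ decreases by at least $atKd$, by (6).
- The bracket increases by at most $(\log(q/t)+a)d$. Here we bound $H(Y_1)$ by its tangent at the marginal of $P_{l,N}$, whose probabilities all lie in $[t/q,1]$.
- By (11), $H(\underline Y)$ decreases by $td+\eta(l/m)-\eta(l/N)$. This is at most $2d$, since concavity gives $\eta(l/N)\ge(m/N)\,\eta(l/m)$.

By (8), $\Phi(P_{l,m})<\Phi(P_{l,N})$.

*Step 4: the low index.* Let $l\ge2$ be low. Since $l/N\le N^{-\alpha}$, equation (11) gives
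$$H(P_{l,N})-H(S_t)=(1-t)\log l-o(1),$$
uniformly in $l$ and in $t\in[t_-,t_+]$.

Suppose that $l>q$. By (1), the bracket in (10) is largest at $S_t$. Using (9),
$$\Phi(P_{l,N})-\Phi(S_t)\le-(1-t)\tfrac\delta2\log l+o(1).$$

Suppose instead that $2\le l\le q$. Then $\underline Z$ has the same distribution under $P_{l,N}$ as under $S_t$. Under $P_{l,N}$, the first component has distribution $(1-t)u_l+tu_q$, whose entropy is given by the right side of (11) with $m=q$. The first line of (10) then yields
$$\Phi(P_{l,N})-\Phi(S_t)=\eta(1/q)-\eta(l/q)+o(1).$$

In both cases the main term is negative and bounded away from zero, uniformly in $l$ and in $t\in[t_-,t_+]$. Hence $\Phi(P_{l,N})<\Phi(S_t)$ for large $n$.

*Step 5: conclusion.* By convexity,
$$R(n,q)\le C(P)\le\Phi(P)\le\Phi(S_t)=C(S_t)\le R(n,q).$$
The last step holds because all permutations leave $S_t$ with the same total correlation. Equality must hold throughout, and Steps 3 and 4 then force $P=S_t$.

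Finally, (2), (11) and Step 1 give
$$R(n,q)=n\big[H(Q_t)-t\log q\big]-h_b(t)+\eta(1/N)\le nc_q-h_b(t_q)+o(1).$$
Theorem 1 supplies the matching lower bound. ∎
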